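# A short coupling proof that the QBD-RAP approximation converges to the fluid queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bean and Lewis approximate a fluid queue by a quasi-birth-and-death process with rational arrival process components (QBD-RAP). In this paper we give a short proof of their weak convergence theorem. The setting is theirs: finitely many phases, non-zero rates, two regulated boundaries, a fixed regular grid, matrix exponential crossing times whose variance tends to zero, and initial levels rounded to a mesh that tends to zero. We show that the approximation is exactly the distribution of a particle that follows the fluid dynamics, except for a small jump whenever a clock is reset. Adding up the jumps proves convergence, uniformly in the initial state and on bounded time intervals, with an explicit error bound for Lipschitz test functions.

Keywords: fluid queue, quasi-birth-and-death process, rational arrival process, weak convergence, coupling.

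## 1 Introduction

A fluid queue $\{(X(t),\varphi(t))\}_{t\ge0}$ consists of a finite continuous-time Markov chain $\varphi$, the phase, and a level $X$ whose velocity is set by the phase. Finite-dimensional approximations that keep track of the level are needed, in particular, to compute with fluid-fluid queues [7].

The QBD scheme of Bean and O'Reilly [6] is a Markov chain, so it always returns probabilities, but it needs a fine grid. The discontinuous Galerkin scheme [4] is more accurate on smooth problems but may return negative values. Bean and Lewis [3] keep the grid fixed and replace the deterministic time to cross a cell by a concentrated matrix exponential time. The result is a QBD-RAP in the sense of [5], and their main theorem [3, Theorem 5.5] states that it converges weakly to the fluid queue.

The proof in [3] selects a basis of residual time distributions with controlled hazard rates, estimates the generator case by case, identifies a core, and applies a semigroup approximation theorem [9, Chapter 1, Theorem 6.1]. An earlier, resolvent-based proof is in the thesis of Lewis [11]. The thesis also treats zero rates and other boundary behaviours, which we do not consider.

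In this paper we replace these steps by two lemmas. The first adds the remaining distance to the next change of level to the state. It identifies the approximation, without error, as the distribution of a particle driven by the phase process of the fluid queue. The second compares the path of that particle with the path of $X$, using the triangle inequality and one application of Chebyshev's inequality. The proof needs no special basis, generator estimate, core or approximation theorem.

The ingredients are classical. Adding a clock to the state is the method of supplementary variables [8], the description of a rational arrival process by its conditional future is due to Asmussen and Bladt [2], and our first lemma is an intertwining relation like those in [13]. Couplings are used for other approximations involving fluid processes in [1, 12]. From [3] we take the scheme itself, the expression of its closing operator through residual times, and the use of Chebyshev's inequality at scale $\operatorname{Var}(Z)^{1/3}$. We use none of the results proved there.

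Section 2 fixes notation and Section 3 recalls the approximation. Section 4 constructs the particle, Section 5 proves convergence, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Fluid queues

Let $\varphi$ have finite state space $\mathcal S$ and generator $\mathbf T=[T_{ij}]$, and put $\lambda=\max_i|T_{ii}|$. The number $J(t)$ of jumps of $\varphi$ in $[0,t]$ satisfies $\mathbb EJ(t)\le\lambda t$.

Phase $i$ has rate $c_i\neq0$. Write $\mathcal P=\{i:c_i>0\}$ and $\mathcal N=\{i:c_i<0\}$. The level is continuous and is regulated at $0$ and $b$. That is, over a time $h$ spent in phase $i$ it moves by the map

$$
x\mapsto\min\{x+c_ih,\,b\}\quad(i\in\mathcal P),\qquad x\mapsto\max\{x+c_ih,\,0\}\quad(i\in\mathcal N).\tag{1}
$$

These maps do not increase distances on $\mathbb R$.

Let $T(t)f(x,i)=\mathbb E_{x,i}f(X(t),\varphi(t))$, where the subscript gives the initial state. We call $f$ *$\kappa$-Lipschitz* if $|f(x,i)-f(y,i)|\le\kappa|x-y|$ for all $x,y,i$. Running two levels with the same phase process shows that $T(t)f$ is then $\kappa$-Lipschitz too.

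### 2.2 Matrix exponential distributions

Fix an integer $K\ge1$, and put $\Delta=b/K$ and $y_k=(k-1)\Delta$. Let $Z$ have mean $\Delta$ and density $\boldsymbol\alpha e^{\mathbf Sr}\mathbf s$, $r>0$, where $\mathbf S$ is $p\times p$, $\mathbf s=-\mathbf S\mathbf e$, and $\mathbf e$ is a column of ones. The representation is taken to be minimal, so the eigenvalues of $\mathbf S$ have negative real parts.

As in [3], put $\varepsilon=\operatorname{Var}(Z)^{1/3}$. We assume that $\varepsilon<\Delta$. Chebyshev's inequality gives

$$
\mathbb P(|Z-\Delta|\ge\varepsilon)\le\varepsilon.\tag{2}
$$

For $0\le u\le\Delta-\varepsilon$ define

$$
\mathbf a(u)=\frac{\boldsymbol\alpha e^{\mathbf Su}}{\boldsymbol\alpha e^{\mathbf Su}\mathbf e}.
$$

Then $\mathbf a(0)=\boldsymbol\alpha$, and $\mathbf a(u)e^{\mathbf Sr}\mathbf s$ is the density of $Z-u$ given $Z>u$.

## 3 QBD-RAP approximation

This section restates the definitions of [3, Sections 3 and 4].

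### 3.1 QBD-RAP generator

The generator $\mathbf B$ has blocks indexed by pairs $z=(k,i)$ of a discrete level and a phase. The *interior* pairs have $1\le k\le K$ and $i\in\mathcal S$, and their blocks have size $p$. The *boundary* pairs are $(0,i)$ for $i\in\mathcal N$ and $(K+1,i)$ for $i\in\mathcal P$, and their blocks have size one. Let

$$
\mathbf D=\int_0^\infty e^{\mathbf Sr}\mathbf s\;\mathbf a\big(r\wedge(\Delta-\varepsilon)\big)\,\mathrm dr .
$$

All blocks of $\mathbf B$ are zero except the following.

| $z=(k,i)$ | $z'$ | $\mathbf B_{zz'}$ |
|---|---|---|
| interior | $z$ | $\lvert c_i\rvert\mathbf S+T_{ii}\mathbf I$ |
| interior | $(k,j)$, with $j\ne i$ and $c_ic_j>0$ | $T_{ij}\mathbf I$ |
| interior | $(k,j)$, with $c_ic_j<0$ | $T_{ij}\mathbf D$ |
| interior | $z^+=(k+\operatorname{sgn}c_i,\,i)$ | $\lvert c_i\rvert\mathbf s\boldsymbol\alpha$, or $\lvert c_i\rvert\mathbf s$ if $z^+$ is a boundary pair |
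| boundary | $(k,j)$, with $c_ic_j>0$ | $T_{ij}$ |
| boundary | $(k+\operatorname{sgn}c_j,\,j)$, with $c_ic_j<0$ | $T_{ij}\boldsymbol\alpha$ |

The semigroup of the QBD-RAP is $e^{\mathbf Bt}$. For an initial vector $\boldsymbol\pi$, block $z$ of $\boldsymbol\pi e^{\mathbf Bt}$ is the expectation of the orbit at time $t$ on the event that the level and phase equal $z$.

### 3.2 The closing operator

For an interior pair $z=(k,i)$ let

$$
\xi_z(r)=\begin{cases}y_{k+1}-r,&i\in\mathcal P,\\ y_k+r,&i\in\mathcal N.\end{cases}
$$

This is the point at distance $r$ before the exit from cell $k$. For a boundary pair let $\xi_z\equiv0$ if $k=0$, and $\xi_z\equiv b$ if $k=K+1$. Let $\rho(r)=\operatorname{dist}(r,2\Delta\mathbb Z)$, which folds $[0,\infty)$ onto $[0,\Delta]$.

The closing operator maps a bounded measurable function $f$ on $[0,b]\times\mathcal S$ to a column vector $\mathbf Vf$. Its boundary entries are $f(\xi_z,i)$, and its interior blocks are

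$$
\begin{aligned}
\mathbf V_zf&=\int_0^\Delta\big(e^{\mathbf Sv}+e^{\mathbf S(2\Delta-v)}\big)\big(\mathbf I-e^{2\Delta\mathbf S}\big)^{-1}\mathbf s\,f(\xi_z(v),i)\,\mathrm dv\\
&=\int_0^\infty e^{\mathbf Sr}\mathbf s\,f\big(\xi_z(\rho(r)),i\big)\,\mathrm dr .
\end{aligned}\tag{3}
$$

The second line follows on expanding the inverse as a geometric series.

### 3.3 Initial conditions

Choose points $0=t_1<\dots<t_q\le\Delta-\varepsilon$, put $t_{q+1}=\Delta$, and let $\delta=\max_n(t_{n+1}-t_n)$ be their mesh. An initial state $(x,i)$ determines a pair $z$ and a row vector $\boldsymbol\pi_{x,i}$ that vanishes outside block $z$.

- If $x=0$ and $i\in\mathcal N$, or $x=b$ and $i\in\mathcal P$, then $z$ is the corresponding boundary pair and the block is $1$.
- Otherwise $x=\xi_z(\Delta-d)$ for a unique interior pair $z=(k,i)$ and a unique $d\in[0,\Delta)$. The block is $\mathbf a(t_n)$, where $t_n\le d<t_{n+1}$.

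The QBD-RAP approximation to $T(t)f(x,i)$ is $\boldsymbol\pi_{x,i}e^{\mathbf Bt}\mathbf Vf$. For a column vector $\mathbf v$ we write $\|\mathbf v\|=\max_{x,i}|\boldsymbol\pi_{x,i}\mathbf v|$.

**Remark 3.1.** In [3], $q=p$ and the representation is chosen so that $\mathbf a(t_1),\dots,\mathbf a(t_p)$ are the coordinate vectors. In that case $\|\cdot\|$ is the supremum norm.

Our proof does not need this choice, but it is available with $\delta\to0$ whenever $\varepsilon\to0$ and $p\to\infty$. By minimality and analyticity, the vectors $\boldsymbol\alpha e^{\mathbf Su}$ span $\mathbb R^p$ as $u$ ranges over any open interval. We may therefore pick $t_2,\dots,t_p$ in turn, one from each of $p-1$ equal parts of $(2\varepsilon,\Delta-\varepsilon)$, so that the $\mathbf a(t_n)$ form a basis.

## 4 The residual clock

We construct a process $(\hat L(t),\varphi(t),R(t))$, where $\varphi$ is the phase process of the fluid queue itself, $\hat L$ is a discrete level and $R\ge0$ is a clock.

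Let $Z_1,Z_2,\dots$ be independent copies of $Z$, independent of $\varphi$. To *reset the clock at age* $u\in[0,\Delta-\varepsilon]$, read the unused $Z_n$ in order until one exceeds $u$, and set $R=Z_n-u$. Given the past, the new value of $R$ has density $\mathbf a(u)e^{\mathbf Sr}\mathbf s$. The rules are as follows.

1. At an interior pair, $R$ decreases at rate $|c_{\varphi(t)}|$. At a boundary pair, $R=0$.
2. When $R$ runs down to $0$, $\hat L$ moves by $\operatorname{sgn}c_{\varphi(t)}$. If the new pair is interior, the clock is reset at age $0$.
3. Suppose that the phase jumps from $i$ to $j$ at time $t$.
   - If $c_ic_j>0$, then $\hat L$ and $R$ are unchanged.
   - If $c_ic_j<0$ and the pair was interior, then $\hat L$ is unchanged and the clock is reset at age $R(t^-)\wedge(\Delta-\varepsilon)$.
   - If $c_ic_j<0$ and the pair was a boundary pair, then $\hat L$ moves by $\operatorname{sgn}c_j$ and the clock is reset at age $0$.

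While the phase is constant, $\hat L$ is monotone, so the clock is reset at most once in each of the levels $1,\dots,K$. During the first sojourn of the phase, the initial level is not entered again. Hence

$$
\text{there are at most } K(J(t)+1)-1 \text{ resets in }(0,t].\tag{4}
$$

In particular, the process does not explode. The events in rules 2 and 3 almost surely never coincide. The process is Markov, because the unused $Z_n$ are always independent copies of $Z$ that are independent of the past.

Under $\mathbb P_{x,i}$ we start $(\hat L,\varphi)$ from the pair $z$ of Section 3.3. If $z$ is interior, the clock is reset at time $0$ at the age $t_n$ specified there. With $z(t)=(\hat L(t),\varphi(t))$, define the position of the particle and its folded version by

$$
Y(t)=\xi_{z(t)}\big(R(t)\big),\qquad \hat X(t)=\xi_{z(t)}\big(\rho(R(t))\big)\in[0,b].
$$

## 5 Distributional results

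### 5.1 The distribution of the particle

**Lemma 5.1 (The approximation is the distribution of the particle).** *For every bounded measurable $f$, every initial state $(x,i)$ and every $t\ge0$,*

$$
\boldsymbol\pi_{x,i}e^{\mathbf Bt}\mathbf Vf=\mathbb E_{x,i}f(\hat X(t),\varphi(t)).
$$

*Proof.* Let $g_z(t,r)$ be the expectation of $f(\hat X(t),\varphi(t))$ when the process starts from the pair $z$ with clock value $r$. Define a column vector $\mathbf w(t)$ by

$$
\mathbf w_z(t)=\int_0^\infty e^{\mathbf Sr}\mathbf s\,g_z(t,r)\,\mathrm dr\quad(z\text{ interior}),\qquad \mathbf w_z(t)=g_z(t,0)\quad(z\text{ boundary}).
$$

If the process starts at an interior pair $z$ with a reset at age $u$, the expectation is $\mathbf a(u)\mathbf w_z(t)$. So the right-hand side of the lemma is $\boldsymbol\pi_{x,i}\mathbf w(t)$. Also $\mathbf w(0)=\mathbf Vf$ by (3). It remains to show that $\mathbf w'=\mathbf B\mathbf w$.

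Let $z=(k,i)$ be interior and put $c=|c_i|$. Either nothing happens by time $t$, or the first event is a jump of the phase, or the first event is the clock running out. Thus

$$
\begin{aligned}
g_z(t,r)={}&1(r>ct)\,e^{T_{ii}t}g_z(0,r-ct)\\
&+\sum_{j\ne i}\int_0^t1(r>ch)\,e^{T_{ii}h}T_{ij}\,\gamma_j(t-h,r-ch)\,\mathrm dh\\
&+1(r\le ct)\,e^{T_{ii}r/c}\,\boldsymbol\alpha\mathbf w_{z^+}(t-r/c).
\end{aligned}
$$

Here $\boldsymbol\alpha$ is omitted if $z^+$ is a boundary pair, and

$$
\gamma_j(t,r)=\begin{cases}g_{(k,j)}(t,r),&c_ic_j>0,\\ \mathbf a\big(r\wedge(\Delta-\varepsilon)\big)\mathbf w_{(k,j)}(t),&c_ic_j<0.\end{cases}
$$

By the definitions of $\mathbf w$ and $\mathbf D$, in both cases

$$
T_{ij}\int_0^\infty e^{\mathbf Sr}\mathbf s\,\gamma_j(t,r)\,\mathrm dr=\mathbf B_{z,(k,j)}\mathbf w_{(k,j)}(t).
$$

Now multiply the equation for $g_z$ by $e^{\mathbf Sr}\mathbf s$ and integrate over $r$. Shift $r$ by $ct$ in the first term and by $ch$ in the second, and substitute $r=ch$ in the third. Since $e^{T_{ii}h}e^{\mathbf S(ch+r)}=e^{\mathbf B_{zz}h}e^{\mathbf Sr}$, we obtain

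$$
\mathbf w_z(t)=e^{\mathbf B_{zz}t}\mathbf w_z(0)+\sum_{z'\ne z}\int_0^te^{\mathbf B_{zz}h}\mathbf B_{zz'}\mathbf w_{z'}(t-h)\,\mathrm dh.\tag{5}
$$

For a boundary pair, conditioning on the first jump of the phase gives (5) directly.

The function $\mathbf w$ is bounded and measurable. After replacing $h$ by $t-h$, equation (5) shows that $\mathbf w$ is continuous, then that it is differentiable, and that $\mathbf w'=\mathbf B\mathbf w$. ∎

### 5.2 Weak convergence

**Lemma 5.2 (The particle stays close to the fluid level).** *For every initial state $(x,i)$ and every $t\ge0$,*

$$
\mathbb E_{x,i}\sup_{h\le t}|\hat X(h)-X(h)|\le\eta(t):=\delta+(3+b)K(1+\lambda t)\,\varepsilon .
$$

*Proof.* Put $m=K(J(t)+1)$, and let $G$ be the event that $|Z_n-\Delta|<\varepsilon$ for all $n\le m$. Since $m$ is independent of the $Z_n$, (2) gives $\mathbb P(G^c)\le\varepsilon\,\mathbb Em$.

Suppose that $G$ occurs. Then $Z_1,\dots,Z_m$ all exceed $\Delta-\varepsilon$, so none is discarded, and by (4) they suffice for all resets in $[0,t]$. In particular, $R<\Delta+\varepsilon$ on $[0,t]$. We follow the gap $|Y-X|$.

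*At time $0$.* The gap is $0$ at a boundary pair. At an interior pair it is $|(Z_1-t_n)-(\Delta-d)|\le\varepsilon+\delta$, with $d$ and $t_n$ as in Section 3.3.

*Between resets.* The path of $Y$ is continuous. In a phase $j\in\mathcal P$ we have $Y\le b$, and $Y$ rises at rate $c_j$, stopping only at $b$. The case $j\in\mathcal N$ is symmetric. So $Y$ and $X$ move by the same maps (1), and the gap does not increase.

*At a reset at time $h>0$.* Put $r=R(h^-)$ and $k=\hat L(h)$. Every such reset has age $u=r\wedge(\Delta-\varepsilon)$, because $r=0$ when the clock runs out or a boundary is left. If $\varphi(h)\in\mathcal P$, then $Y$ jumps from $y_k+r$ to $y_{k+1}-R(h)$. If $\varphi(h)\in\mathcal N$, it jumps from $y_{k+1}-r$ to $y_k+R(h)$. Since $R(h)=Z_n-u$ for some $n\le m$, the jump has size

$$
|R(h)+r-\Delta|\le|Z_n-\Delta|+(r-u)\le\varepsilon+2\varepsilon .
$$

Finally, $R<\Delta+\varepsilon<2\Delta$ gives $|\hat X-Y|=2(R-\Delta)^+\le2\varepsilon$. By (4), therefore, on $G$,

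$$
\sup_{h\le t}|\hat X(h)-X(h)|\le(\delta+\varepsilon)+3\varepsilon(m-1)+2\varepsilon=\delta+3\varepsilon m .
$$

On $G^c$ the supremum is at most $b$. Its expectation is thus at most $\delta+(3+b)\varepsilon\,\mathbb Em$, and $\mathbb Em\le K(1+\lambda t)$. ∎

The next result is Theorem 5.5 of [3], with its mode of convergence written out and an error bound added. A superscript $(p)$ marks objects built from $Z^{(p)}$.

**Theorem 5.3 (Weak convergence of the QBD-RAP scheme).** *Fix a fluid queue as in Section 2.1 and the number of cells $K$. Let $Z^{(p)}$ be matrix exponential random variables with mean $\Delta$ and $\operatorname{Var}(Z^{(p)})\to0$, and let the meshes $\delta^{(p)}$ tend to $0$. Then, for every continuous $f$ on $[0,b]\times\mathcal S$ and every $\tau<\infty$,*

$$
\sup_{t\le\tau}\,\sup_{x,i}\Big|\boldsymbol\pi^{(p)}_{x,i}e^{\mathbf B^{(p)}t}\mathbf V^{(p)}f-T(t)f(x,i)\Big|\to0\tag{6}
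$$

*and*

$$
\sup_{t\le\tau}\Big\|e^{\mathbf B^{(p)}t}\mathbf V^{(p)}f-\mathbf V^{(p)}T(t)f\Big\|\to0 .\tag{7}
$$

*If $f$ is $\kappa$-Lipschitz and $\varepsilon^{(p)}<\Delta$, the left-hand sides are at most $\kappa\eta^{(p)}(\tau)$ and $2\kappa\eta^{(p)}(\tau)$, respectively.*

*Proof.* We drop the superscripts. If $f$ is $\kappa$-Lipschitz, Lemmas 5.1 and 5.2 give

$$
\big|\boldsymbol\pi_{x,i}e^{\mathbf Bt}\mathbf Vf-T(t)f(x,i)\big|\le\kappa\,\mathbb E_{x,i}|\hat X(t)-X(t)|\le\kappa\eta(t).
$$

The same inequality at time $0$, applied to the $\kappa$-Lipschitz function $T(t)f$, gives

$$
|\boldsymbol\pi_{x,i}\mathbf VT(t)f-T(t)f(x,i)|\le\kappa\eta(0).
$$

This proves both bounds, and $\eta(\tau)\to0$ by hypothesis.

The quantities $\boldsymbol\pi_{x,i}e^{\mathbf Bt}\mathbf Vf$, $\boldsymbol\pi_{x,i}\mathbf VT(t)f$ and $T(t)f(x,i)$ are linear in $f$, and all are bounded by $\sup|f|$ because they are expectations. Every continuous $f$ is a uniform limit of Lipschitz functions, so (6) and (7) follow. ∎

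### 5.3 Convergence of generators

Convergence of the generators, in the sense of condition (c) of [9, Chapter 1, Theorem 6.1], now follows by the usual resolvent argument. Let $B$ be the generator of $T(t)$ on the space of continuous functions on $[0,b]\times\mathcal S$.

**Corollary 5.4.** *Under the hypotheses of Theorem 5.3, for each $f\in\operatorname{Dom}(B)$ there are vectors $\mathbf f^{(p)}$ such that*

$$
\|\mathbf f^{(p)}-\mathbf V^{(p)}f\|\to0\qquad\text{and}\qquad\|\mathbf B^{(p)}\mathbf f^{(p)}-\mathbf V^{(p)}Bf\|\to0 .
$$

*Proof.* Put $g=f-Bf$, so that $f=\int_0^\infty e^{-t}T(t)g\,\mathrm dt$. Let $\mathbf f=\int_0^\infty e^{-t}e^{\mathbf Bt}\mathbf Vg\,\mathrm dt$. The integral converges because $e^{\mathbf Bt}\mathbf Vg$ is bounded in $t$, by the proof of Lemma 5.1. Integration by parts gives $\mathbf B\mathbf f=\mathbf f-\mathbf Vg$. Hence

$$
\mathbf B\mathbf f-\mathbf VBf=\mathbf f-\mathbf Vf=\int_0^\infty e^{-t}\big(e^{\mathbf Bt}\mathbf Vg-\mathbf VT(t)g\big)\,\mathrm dt ,
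$$

which tends to $0$ by (7) and dominated convergence. ∎

**Remark 5.5.** Two intermediate statements in [3] cannot be kept as written. Neither affects weak convergence.

First, the semigroup limit is invoked there on all bounded functions, but continuity cannot be dropped from (6). If $f$ is the indicator of a single point $(x+c_it,i)$ with $0<x+c_it<b$, then $\mathbf Vf=0$, while $T(t)f(x,i)\ge e^{T_{ii}t}$.

Second, [3, Lemma 5.2] estimates the generator on the particular vector $\mathbf Vf$, and that estimate fails at the point $t_1=0$. Take $\mathbf T=0$, $i\in\mathcal P$, $f(x,j)=x$, and $Z$ Erlang of order $p\ge2$, so that $\boldsymbol\alpha\mathbf s=0$. Integrating (3) by parts gives

$$
\boldsymbol\pi_{0,i}\mathbf B\mathbf Vf=c_i\,\mathbb E\rho'(Z)=c_i\big(\mathbb P(Z<\Delta)-\mathbb P(Z>\Delta)\big)+o(1).
$$

By the central limit theorem this tends to $0$, whereas the limit asserted there is $c_i$. This is why Corollary 5.4 uses different vectors.

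## 6 Conclusion

The QBD-RAP approximation is the distribution of a particle that shares the phase process of the fluid queue and obeys the same dynamics between resets of its clock. There are at most $K$ resets for each sojourn of the phase, and with high probability each moves the particle by at most $3\operatorname{Var}(Z)^{1/3}$. For a regulated queue with non-zero rates on a fixed grid, this proves weak convergence as the variance and the initial mesh tend to zero. On bounded time intervals, the error for Lipschitz test functions is $O(\delta+\operatorname{Var}(Z)^{1/3})$. We do not claim that this rate is optimal.
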